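# Approximation Thresholds for Social Optima in Congestion Games with Positive Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study welfare maximization in congestion games in which players gain from sharing a facility with particular other players. De Keijzer and Schäfer gave a 2-approximation algorithm for the case that every player uses a single facility. We improve this result in two directions.

First, if every player picks one of at most $k$ facilities, we give a randomized algorithm with ratio $2-3/k+O(1/k^2)$. Assuming the Unique Games Conjecture, it is NP-hard to improve this ratio by more than $O(1/k^2)$, so the constant 3 is sharp.

Second, we let players use several facilities. We give a deterministic combinatorial 2-approximation algorithm for arbitrary player-specific matroid strategy sets. For fixed $p$, it has ratio $2p$ on a class of strategy sets that contains all intersections of $p$ matroids and all families of sets of size at most $p$. Any smaller constant ratio is NP-hard for the latter families.

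When externalities are expressed on sets of at most $r$ players, for fixed $r$, the two thresholds become $r+1-(2r+1)/k+O(1/k^2)$ and $(r+1)p$.

## 1 Introduction

In a congestion game [22], each of $n$ players selects a set of facilities, and his utility on a facility depends on its other users. In the classical model only the number of these users matters. De Keijzer and Schäfer [13] proposed a model in which their identities matter too: player $i$ gains $v_{ije}\ge 0$ when he shares facility $e$ with player $j$. In their *$r$-generalized* games, such values are attached to sets of up to $r$ other players. The problem of maximizing the sum of the utilities is called MAX-CG-POS-EXT.

The main theorem of [13] is a 2-approximation algorithm for $r=1$ and *singleton* games, in which every player uses one facility. That paper also gives the ratio $r+1$ for general $r$, and the ratio $3/2$ for $r=1$ when every player has two facilities to choose from.

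Two questions remain. What is the best ratio when every player chooses among $k$ facilities? And what can be achieved when strategies consist of several facilities, as they usually do in congestion games?

**Our Contributions.** Throughout, $r$ and $p$ are fixed positive integers.

For singleton games with at most $k$ facilities per player, we give a randomized algorithm whose ratio is at most $r+1-r/k$ for every $k$, and is at most
$$r+1-\frac{2r+1}{k}+O\Big(\frac1{k^2}\Big)$$
(Theorem 1). The running time is polynomial even if $k$ is part of the input. The result therefore covers the unrestricted games of [13], with $k$ equal to the number $m$ of facilities. The LP used in [13] has integrality gap at least $r+1-r/k$, so we round a semidefinite program (SDP) instead. The rounding perturbs the fractional assignment by correlated lognormal factors. Their variance is chosen so that the first-order loss from the perturbation is already paid for in the SDP objective.

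Assuming the Unique Games Conjecture (UGC), we prove a hardness result that matches this ratio up to the $O(1/k^2)$ term (Theorem 2). The hard instances have $m$ much larger than $k$, and we do not claim optimality for $k=m$.

We then remove the restriction to singletons. For strategy sets with an exchange property of order $p$, we give a deterministic $(r+1)p$-approximation algorithm that solves no relaxation (Theorem 3). Matroids have $p=1$, so the ratios 2 and $r+1$ of [13] extend to all matroid congestion games. The factor $(r+1)p$ is optimal unless P = NP. This holds already when strategies have at most $p$ facilities and each user of a facility with $x$ users receives utility $x^r$ (Theorem 4).

**Related Work.** Centralized optimization in congestion games with anonymous players is studied in [3,7,18].

Singleton games with positive externalities also appear under other names. Viewing facilities as bidders and players as goods gives welfare maximization with hypergraph valuations. Abraham, Babaioff, Dughmi and Roughgarden [1] obtain the ratio $r+1$ in that setting, using the rounding of Kleinberg and Tardos [16]. Shioura and Suzuki [23] study the case of quadratic valuations. The problem is also the maximization version of edge-colored clustering, for which weaker ratios are given in [8].

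For unbounded $k$, NP-hardness of beating $r+1$ in singleton games can be derived from the work of Cardinal and Dumeunier [6] on set cover with generalized means. This is the case $p=1$ of Theorem 4. Our reduction builds on those of Feige [10] and of Feige, Lovász and Tetali [11].

Our rounding uses exponential clocks [5]. Gaussian projections of SDP vectors are standard for constraint satisfaction over large domains (see, e.g., [15]). Our gap instance is a variant of the LP example of [13], and similar instances limit correlated sampling [2]. We supply an SDP solution for it and apply Raghavendra's theorem [20]. A proof of the UGC [14] was recently announced [19]; we keep the conjecture as an explicit hypothesis.

Our combinatorial algorithm uses expansion moves in the style of Boykov, Veksler and Zabih [4], guided by prices similar to those used for prophet inequalities [9]. Its exchange property is a weak form of the one in [12].

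## 2 Preliminaries

A game has players $N=[n]$, facilities $E=[m]$ and strategy sets $\Sigma_i\subseteq 2^E$. Player $i$ has a value $v_{iTe}\ge0$ for every facility $e$ and every $T\subseteq N\setminus\{i\}$ with $|T|\le r$. He receives this value if he and all players in $T$ use $e$.

We write $t=r+1$. A *term* is a pair $(S,e)$ with $S\subseteq N$, $1\le |S|\le t$ and $e\in E$. Its weight is $w_{S,e}=\sum_{i\in S}v_{i,S\setminus\{i\},e}$. A strategy profile $s$ *satisfies* the term if all players in $S$ use $e$. The social welfare $\Pi(s)$ is the total weight of the satisfied terms, and $OPT$ is its maximum. Every choice of non-negative weights arises from some game. By scaling, we may assume that input weights are integers.

In a singleton game we regard $\Sigma_i$ as a subset of $E$. A *$k$-choice game* is a singleton game with $|\Sigma_i|\le k$ for all $i$.

The ratio of a randomized algorithm refers to its expected welfare. Constants hidden in $O(\cdot)$ depend only on $r$. As is customary, we describe SDP solving and Gaussian sampling in exact arithmetic; the numerical errors can be absorbed in the $O(1/k^2)$ term in polynomial time.

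Let $g$ be a standard Gaussian vector, and put $L(a)=\exp(\langle g,a\rangle-|a|^2/2)$. Completing the square gives
$$\mathbf E\Big[\Psi(g)\prod_l L(a_l)\Big]=\exp\Big(\sum_{l<l'}\langle a_l,a_{l'}\rangle\Big)\,\mathbf E\Big[\Psi\Big(g+\sum_l a_l\Big)\Big] \tag{1}$$
for every non-negative measurable function $\Psi$.

## 3 Singleton Strategies

We use the basic SDP relaxation. It has a unit vector $u_0$ and a vector $u_{i,e}$ for every $i\in N$ and $e\in\Sigma_i$. It also has a probability distribution $\mu_S$ on $\prod_{i\in S}\Sigma_i$ for every set $S$ that is a singleton or occurs in a term of positive weight. The program is
$$
\begin{aligned}
\max\quad&\sum_{S,e} w_{S,e}\Pr_{\mu_S}[s_i=e\text{ for all }i\in S]\\
\text{s.t.}\quad&\langle u_{i,e},u_{j,f}\rangle=\Pr_{\mu_S}[s_i=e,\ s_j=f],\qquad \langle u_{i,e},u_0\rangle=\Pr_{\mu_S}[s_i=e].
\end{aligned}\tag{2}
$$
The constraints range over all such $S$, all $i,j\in S$ (possibly equal), $e\in\Sigma_i$ and $f\in\Sigma_j$. In particular, the vectors of one player are orthogonal, and the numbers $x_{i,e}=|u_{i,e}|^2$ satisfy $\sum_e x_{i,e}=1$.

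### 3.1 An SDP-Rounding Algorithm

Given a solution of (2), we delete from $\Sigma_i$ every $e$ with $x_{i,e}=0$. Put
$$\tau=\frac{12}{k},\qquad \gamma=\frac{t}{t-1}\le 2,\qquad \hat x_{i,e}=\min\{x_{i,e},\tau\},$$
$$a_{i,e}=\frac{\sqrt{\gamma\hat x_{i,e}}}{x_{i,e}}\,u_{i,e},\qquad \beta_{i,e}=\frac{x_{i,e}\big(\exp(|a_{i,e}|^2)-1\big)-r\,\hat x_{i,e}}{t}.$$
We have $|a_{i,e}|^2=\gamma\hat x_{i,e}/x_{i,e}\le2$, and $\exp(y)-1\le4y$ on $[0,2]$. Hence $\beta_{i,e}=O(\tau)$. Below, $k_0$ is a sufficiently large constant depending only on $r$.

---

**Algorithm 1** TILT: an SDP-rounding algorithm for $k$-choice games.

1. Solve (2).
2. Define a *rate* $y_{i,e}$ for every $i\in N$ and $e\in\Sigma_i$.
   - If $k<k_0$, let $y_{i,e}=\varphi(x_{i,e})$, where $\varphi(x)=tx/(t-r/k+rx)$.
   - If $k\ge k_0$, draw one standard Gaussian vector $g$ and let $y_{i,e}=x_{i,e}\exp(\beta_{i,e})L(a_{i,e})$.
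3. Draw independent exponential variables $T_e$ of mean 1, one for each facility. Assign player $i$ to the facility $e\in\Sigma_i$ that minimizes $T_e/y_{i,e}$.

---

**Theorem 1.** *For fixed $r$, TILT is a randomized polynomial time algorithm for $k$-choice games whose approximation ratio is at most*
$$\min\Big\{r+1-\frac rk,\ \ r+1-\frac{2r+1}{k}+O\Big(\frac1{k^2}\Big)\Big\}.$$

*Proof.* The program (2) has size polynomial in $n$ and $m$, so the algorithm runs in polynomial time. Fix a term $(S,e)$ of positive weight for which $z=\Pr_{\mu_S}[s_i=e\text{ for all }i\in S]$ is positive. By linearity of expectation, it suffices to compare $z$ with the probability that the term is satisfied.

Set $y_{i,f}=0$ for $f\notin\Sigma_i$. The term is satisfied if $T_f>T_e\max_{i\in S}y_{i,f}/y_{i,e}$ for all $f\ne e$. Given the rates, this has probability
$$\Big(1+\sum_{f\ne e}\max_{i\in S}\frac{y_{i,f}}{y_{i,e}}\Big)^{-1}\ \ge\ \Big(1+\sum_{i\in S}\sum_{f\ne e}\frac{y_{i,f}}{y_{i,e}}\Big)^{-1}. \tag{3}$$

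Let $k<k_0$. The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\varphi(1/k)=1/k$. Thus $\sum_f y_{i,f}\le1$ and $y_{i,e}\ge\varphi(z)$. The right-hand side of (3) is therefore at least
$$\big(1+t(1/\varphi(z)-1)\big)^{-1}=\frac{z}{t-r/k}.$$
This gives the first bound. The second follows because $k$ is bounded.

For $k\ge k_0$, the second bound follows from Lemma 1 below. It implies the first when $k_0$ is large enough. □

**Lemma 1.** *If $k\ge k_0$, then TILT satisfies $(S,e)$ with probability at least*
$$\frac zt\Big(1+\frac{2t-1}{tk}-O\Big(\frac1{k^2}\Big)\Big).$$

We first rewrite (3). In the rest of this subsection, player indices range over $S$. We abbreviate $q=|S|$, $x_i=x_{i,e}$ and $a_i=a_{i,e}$. Define
$$A_i=x_iL(a_i),\qquad h=\Big(\sum_i\frac1{A_i}\Big)^{-1},\qquad \omega_i=\frac h{A_i},$$
$$R_i=\sum_{f\ne e}x_{i,f}\exp(\beta_{i,f}-\beta_{i,e})L(a_{i,f}),\qquad D=h+\sum_i\omega_iR_i .$$
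Then $\sum_i\omega_i=1$, and the right-hand side of (3) equals $h/D$. We measure the disagreement within the term by
$$\delta=1-\frac{z}{\max_i x_i}\in[0,1).$$

The proof of Lemma 1 rests on two technical results. The first shows that the loss caused by the perturbation is covered by the disagreement, with some room to spare.

**Lemma 2.** *Let $\rho_{ij}=\langle u_{i,e},u_{j,e}\rangle/\sqrt{x_ix_j}$. Then*
$$|a_i-a_j|^2\le2\gamma(1-\rho_{ij}). \tag{4}$$
*Moreover,*
$$\mathbf E[h]\ge \frac zq\Big(1+\frac{\delta^2}{48t}\Big).$$

*Proof.* Suppose that $x_i\le x_j$. The constraints of (2) give
$$z/\sqrt{x_ix_j}\le\rho_{ij}\le\sqrt{x_i/x_j}.$$
Let $\theta=\sqrt{\hat x_{i,e}/x_i}$ and $\theta'=\sqrt{\hat x_{j,e}/x_j}$. Then $\rho_{ij}\theta\le\theta'\le\theta\le1$. So $\theta-\theta'$ is at most $1-\rho_{ij}$, and it is also at most $1-\theta\theta'$. This proves (4):
$$|a_i-a_j|^2/\gamma=(\theta-\theta')^2+2\theta\theta'(1-\rho_{ij})\le(1+\theta\theta')(1-\rho_{ij}).$$

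If $q=1$, then $\delta=0$ and $\mathbf E[h]=z$. Two cases remain.

*Case $q=2$.* Let $S=\{1,2\}$, $\rho=\rho_{12}=z/\sqrt{x_1x_2}$ and $d=1-\rho$. We have $2h=\sqrt{A_1A_2}\,\operatorname{sech}(\frac12\ln(A_1/A_2))$. Applying (1) with the vector $(a_1+a_2)/2$ gives
$$2\mathbf E[h]=\sqrt{x_1x_2}\;G(\lambda,v),\qquad G(\lambda,v)=\exp(-v/2)\,\mathbf E[\operatorname{sech}(\lambda+\sqrt v\,\xi)].$$
Here $\xi$ is standard normal, $\lambda=\frac12|\ln(x_1/x_2)|\le-\ln\rho$, and $v=|a_1-a_2|^2/4\le d$.

The function $G$ is non-increasing in $\lambda\ge0$, since a convolution of even unimodal functions is even and unimodal. It is non-increasing in $v$ by the heat equation, since $\operatorname{sech}''-\operatorname{sech}=-2\operatorname{sech}^3<0$. Hence $G(\lambda,v)\ge G(\lambda_0,d)$ for $\lambda_0=-\ln\rho$. Note that
$$\operatorname{sech}\lambda_0=\frac{\rho}{1-d+d^2/2},\qquad \tanh\lambda_0=\frac{1-\rho^2}{1+\rho^2}\ge d.$$

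As $(\ln\cosh)''\le1$, we have $\operatorname{sech}(\lambda_0+y)\ge\operatorname{sech}(\lambda_0)\exp(-y\tanh\lambda_0-y^2/2)$. Averaging over $y=\sqrt d\,\xi$ yields
$$G(\lambda_0,d)\ge\frac{\operatorname{sech}\lambda_0}{\sqrt{1+d}}\exp\Big(-\frac d2+\frac{d\tanh^2\lambda_0}{2(1+d)}\Big)\ge\rho\exp\Big(\frac{d^3}4-\frac{\chi(d)}2\Big),$$
where $\chi(d)=d+\ln(1+d)+2\ln(1-d+d^2/2)$. Now $\chi(0)=0$, and on $[0,1]$,
$$\chi'(d)=\frac{d^2}{1-d+d^2/2}-\frac d{1+d}\le2d^2-\frac d2 .$$
The last exponent is therefore at least $d^2/8-d^3/12\ge d^2/24$. Since $\delta\le1-\rho^2\le2d$, we obtain $2\mathbf E[h]\ge z\exp(\delta^2/96)$.

*Case $q\ge3$.* Put $\varepsilon_i=1-\sqrt{z/x_i}$, so that $1-\rho_{ij}\le\varepsilon_i+\varepsilon_j$. For every vector $b$, the Cauchy–Schwarz inequality gives
$$1=\mathbf E[L(b)]^2\le\mathbf E[h]\,\mathbf E[L(b)^2/h]=\mathbf E[h]\,\frac{\Phi(b)}z,\qquad\Phi(b)=\sum_i(1-\varepsilon_i)^2\exp(|b-a_i|^2).$$

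Let $b$ minimize $\Phi$, and let $\pi_i$ be the $i$-th summand divided by $\Phi(b)$. The gradient vanishes at $b$, so $b=\sum_i\pi_ia_i$. By (4) and $\gamma\le q/(q-1)$,
$$\sum_i\pi_i|b-a_i|^2=\frac12\sum_{i\ne j}\pi_i\pi_j|a_i-a_j|^2\le\frac{2q}{q-1}\sum_i\pi_i(1-\pi_i)\varepsilon_i .$$

Put $\nu_i=q\pi_i$. For every $i$ we have $\ln(\Phi(b)/q)=2\ln(1-\varepsilon_i)+|b-a_i|^2-\ln\nu_i$. We sum these identities with weights $\nu_i$, and use $2\ln(1-\varepsilon)\le-2\varepsilon-\varepsilon^2$ and $\sum_i\nu_i=q$. This gives
$$q\ln\frac{\Phi(b)}q\le\sum_i\Big[\frac{2\nu_i(1-\nu_i)\varepsilon_i}{q-1}-\nu_i\varepsilon_i^2-(\nu_i\ln\nu_i-\nu_i+1)\Big].$$

If $\nu_i\ge1$, the $i$-th summand is at most $-\varepsilon_i^2$. If $\nu_i<1$, we use $q\ge3$ and the inequalities
$$\nu(1-\nu)\varepsilon\le\tfrac34\nu\varepsilon^2+\tfrac13(1-\nu)^2,\qquad \nu\ln\nu-\nu+1\ge\tfrac12(1-\nu)^2.$$
They bound the summand by $-\nu_i\varepsilon_i^2/4-(1-\nu_i)^2/6\le-\varepsilon_i^2/8$. As $\max_i\varepsilon_i\ge\delta/2$, we conclude that $\mathbf E[h]\ge(z/q)\exp(\delta^2/(32q))$. □

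The second result shows that the variables $R_i$ are concentrated and almost independent of the variables $A_i$.

**Lemma 3.** *(i) Let $\Psi$ be a product of at most four factors $h$ and at most three factors $\omega_i$. Let $M$ be a product of at most three factors $R_i$. Then*
$$\mathbf E[\Psi M]=\mathbf E[\Psi]\,\big(\mathbf E[M]+O(\tau\delta)\big).$$

*(ii) For every $i$, $\ \mathbf E[h^2]=x_i\mathbf E[h\omega_i]+O(\tau)\mathbf E[h]$.*

*(iii) Let $X_i=R_i-\mathbf E[R_i]$. Then $\mathbf E[X_iX_j]=O(\tau)$ and $\mathbf E[X_iX_jX_l]=O(\tau^2)$.*

*Repeated indices are allowed throughout.*

*Proof.* By the constraints of (2),
$$\langle a_{i,f},a_{j,f'}\rangle=\frac{\gamma\sqrt{\hat x_{i,f}\hat x_{j,f'}}}{x_{i,f}\,x_{j,f'}}\Pr_{\mu_S}[s_i=f,\ s_j=f']\in[0,2]. \tag{5}$$
Summing over $f$, and using $\Pr_{\mu_S}[s_i\ne e,\ s_j=e]\le x_j-z\le\delta x_j$, we get
$$\sum_fx_{i,f}\langle a_{i,f},a_{j,f'}\rangle\le2\tau,\qquad\sum_{f\ne e}x_{i,f}\langle a_{i,f},a_j\rangle\le2\tau\delta. \tag{6}$$

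Let $b$ be a sum of at most three vectors $a_{i,f}$. Replacing $g$ by $g+b$ multiplies $A_j$ by $\exp\langle b,a_j\rangle$, where $0\le\langle b,a_j\rangle\le6$. Since $h$ is monotone and homogeneous in the $A_j$,
$$\Psi(g+b)=\Psi(g)\Big(1+O\Big(\sum_j\langle b,a_j\rangle\Big)\Big). \tag{7}$$

For (i), expand $M$ into products of variables $L(a_{i,f})$ with $f\neq e$, and apply (1) and (7) to each product. The coefficient of $L(a_{i,f})$ in $R_i$ is $O(x_{i,f})$, and $\sum_fx_{i,f}=1$. By the second inequality in (6), the errors add up to $O(\tau\delta)\mathbf E[\Psi]$.

For (ii), write $h^2=x_iL(a_i)\,h\omega_i$ and apply (1) and (7) with $b=a_i$. The first inequality in (6) gives $x_i\langle a_i,a_j\rangle\le2\tau$.

For (iii), let $b_1,b_2,b_3$ be among the vectors $a_{i,f}$. Put $\kappa_{ll'}=\exp\langle b_l,b_{l'}\rangle-1$, so that $0\le\kappa_{ll'}\le4\langle b_l,b_{l'}\rangle\le8$. By (1), the covariance of $L(b_1)$ and $L(b_2)$ is $\kappa_{12}$, and
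$$\mathbf E\Big[\prod_{l=1}^3(L(b_l)-1)\Big]=\kappa_{12}\kappa_{13}+\kappa_{12}\kappa_{23}+\kappa_{13}\kappa_{23}+\kappa_{12}\kappa_{13}\kappa_{23}.$$
The last product is at most $8\kappa_{12}\kappa_{13}$. Sum these expressions with the coefficients $O(x_{i,f})$. The first inequality in (6), applied once for second moments and twice for third moments, gives the claim. □

*Proof (of Lemma 1).* Let $V=\mathbf E[h/D]$, $H=\mathbf E[h]$ and $\bar\beta_i=\sum_fx_{i,f}\beta_{i,f}$. Since all $\beta_{i,f}$ are $O(\tau)$,
$$\mathbf E[R_i]=1-x_i+\bar\beta_i-\beta_{i,e}+O(\tau^2). \tag{8}$$

*A first estimate.* We use $1/D\ge2-D$, equation (8), and parts (i) and (ii) of Lemma 3:
$$
\begin{aligned}
V&\ge H-\mathbf E[h^2]+\sum_ix_i\mathbf E[h\omega_i]-O(\tau)H\\
&\ge H+(q-1)\mathbf E[h^2]-O(\tau)H\ \ge\ H\big(1+(q-1)H-O(\tau)\big).
\end{aligned}
$$
Together with Lemma 2, this proves the claim for large $k$ if $q<t$ or $\delta\ge1/2$. It also proves the claim if $q=t$ and $z\ge C\tau$, for a sufficiently large constant $C$.

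We may therefore assume that $q=t$, $\delta\le1/2$ and $z\le C\tau$. Then $x_i=z(1+O(\delta))=O(\tau)$, and $|a_i-a_j|^2\le4\delta$ by (4). From $h\le A_i$ and $H\ge z/t$ we also get
$$\mathbf E[h^{1+l}]=O(\tau^l)H\qquad(l=1,2,3). \tag{9}$$

*The weights $\omega_i$.* We claim that
$$H=z\Big(\frac1t+O(\delta)\Big),\qquad\mathbf E[h\omega_i]=H\Big(\frac1t+O(\delta)\Big),\qquad\mathbf E[h\omega_i\omega_j]=H\Big(\frac1{t^2}+O(\delta)\Big). \tag{10}$$

Fix $l\in S$ and write $h=x_lL(a_l)\omega_l$. By (1), each of the three expectations equals $x_l$ times the expectation of a product of one, two or three weights, evaluated at $g+a_l$.

In terms of $\Delta_j=\ln(A_j/A_l)$, we have $\omega_i=\exp(-\Delta_i)/\sum_j\exp(-\Delta_j)$. These functions equal $1/t$ at $\Delta=0$ and have bounded first and second derivatives. At $g+a_l$, the variable $\Delta_j$ has mean $\ln(x_j/x_l)-|a_j-a_l|^2/2=O(\delta)$ and variance $|a_j-a_l|^2=O(\delta)$. Taylor's theorem now gives (10).

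*A finer estimate.* Let $\eta=\tau\delta+\tau^2$ and $U=D-1$. We have $1/D\ge1-U+U^2-U^3$, because the difference is $U^4/D$. The expression $h(1-U+U^2-U^3)$ is a linear combination of $O(1)$ products $\Psi M$ as in Lemma 3(i), and each of them has $\mathbf E[\Psi]=O(H)$ by (9). So its expectation changes by only $O(\tau\delta)H$ if we replace the tuple $(R_i)$ by a copy that is independent of $(A_i)$. We make this replacement.

Write $U=U_0+Y$, where
$$U_0=h+\sum_i\omega_i(\mathbf E[R_i]-1),\qquad Y=\sum_i\omega_iX_i.$$
Then $|U_0|\le h+O(\tau)$. Conditionally on $(A_i)$, the first three moments of $Y$ are $0$, $O(\tau)$ and $O(\tau^2)$, by Lemma 3(iii). Using (9) and (10), we obtain
$$\frac VH\ge1-\frac{\mathbf E[hU_0]}H+\frac1{t^2}\sum_{i,j}\mathbf E[X_iX_j]-O(\eta). \tag{11}$$

We bound the terms of (11) in turn. The harmonic mean is at most the quadratic mean, so $h^2\le t^{-3}\sum_iA_i^2$. By (10),
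$$\frac{\mathbf E[h^2]}H\le\frac1{t^2}\sum_ix_i\exp(|a_i|^2)+O(\eta).$$
The definition of $\beta$ gives
$$x_i-\frac{x_i\exp(|a_i|^2)}t+\beta_{i,e}=\frac rt(x_i-\hat x_{i,e})\ge0.$$
Combining these two facts with (8) and (10) yields
$$-\frac{\mathbf E[hU_0]}H\ge-\frac1t\sum_i\bar\beta_i-O(\eta). \tag{12}$$

In the expansion of $\mathbf E[X_iX_j]$ we may drop the factors $\exp(\beta_{i,f}-\beta_{i,e})=1+O(\tau)$ and add the summands that involve $e$. By (6) and $x_i,x_j=O(\tau)$, this changes the value by $O(\tau^2)$. The vectors of one player are orthogonal, so
$$\mathbf E[X_i^2]=\sum_fx_{i,f}^2\big(\exp(|a_{i,f}|^2)-1\big)+O(\tau^2)=t\bar\beta_i+r\,\mathbf E_{\mu_S}[\hat x_{i,s_i}]+O(\tau^2).$$
For $i\ne j$, equation (5) and $\exp(y)-1\ge y$ give
$$\mathbf E[X_iX_j]\ge\gamma\,\mathbf E_{\mu_S}\Big[\sqrt{\hat x_{i,s_i}\hat x_{j,s_j}}\Big]-O(\tau^2).$$

When we substitute these bounds and (12) into (11), the numbers $\bar\beta_i$ cancel. Summing over ordered pairs, we get
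$$\frac VH\ge1+\frac1{t^2}\sum_{i\ne j}\mathbf E_{\mu_S}\Big[\frac{\hat x_{i,s_i}+\hat x_{j,s_j}}2+\gamma\sqrt{\hat x_{i,s_i}\hat x_{j,s_j}}\Big]-O(\eta). \tag{13}$$

*Using the bound on the strategy sets.* For $x,x'>0$, with hats again denoting truncation at $\tau$,
$$\frac{\hat x+\hat x'}2+\gamma\sqrt{\hat x\hat x'}\ge(1+\gamma)\Big(\frac2k-\frac1{2k^2}\Big(\frac1x+\frac1{x'}\Big)\Big).$$
Indeed, if $\max\{x,x'\}>\tau$, the left side is at least $6/k\ge2(1+\gamma)/k$. Otherwise, put $y=\sqrt{xx'}$. The left side is then at least $(1+\gamma)y$, and we have $\frac12(1/x+1/x')\ge1/y$ and $y+1/(k^2y)\ge2/k$.

Since $\mathbf E_{\mu_S}[1/x_{i,s_i}]=|\Sigma_i|\le k$, every expectation in (13) is at least $(1+\gamma)/k$. Also, $t(t-1)(1+\gamma)/t^2=(2t-1)/t$. By Lemma 2,
$$V\ge\frac zt\Big(1+\frac{\delta^2}{48t}\Big)\Big(1+\frac{2t-1}{tk}-O(\tau\delta+\tau^2)\Big).$$
Finally, $\delta^2/(48t)-O(\tau\delta)\ge-O(\tau^2)$, and the lemma follows. □

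### 3.2 A Matching Integrality Gap Example

We now show that the coefficient $2r+1$ cannot be improved.

**Theorem 2.** *Let $k\ge2$ with $k^2\ge r$, and let $\varepsilon>0$. Assuming the UGC, it is NP-hard to approximate the optimal welfare of $k$-choice games within a factor*
$$\Big(r+1-\frac rk\Big)\Big(1-\frac1k+\frac1{k^2}\Big)-\varepsilon .$$
*The product equals $r+1-(2r+1)/k+O(1/k^2)$.*

We use the following theorem of Raghavendra [20]. Fix a finite family of predicates over a finite domain, and normalize instances to total weight 1. Suppose that some instance has basic SDP value at least $c$ and optimum at most $c'$. Then, assuming the UGC, it is NP-hard for every $\varepsilon>0$ to distinguish instances with optimum at least $c-\varepsilon$ from instances with optimum at most $c'+\varepsilon$.

We also need an elementary inequality, which is used again in Section 4.2.

**Lemma 4.** *Let $y_1,\dots,y_M\in[0,1]$, $\alpha>0$ and $\kappa\ge0$, and let $\psi:[0,\infty)\to[0,1]$ be measurable. Suppose that*
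$$\alpha\sum_{j\in F}y_j\le\int_0^{\alpha|F|}\psi+\kappa\qquad\text{for all }F\subseteq[M].$$
*Then $\alpha\sum_jy_j^t\le\int_0^\infty\psi^t+t\kappa$.*

*Proof.* Assume that $y_1\ge\dots\ge y_M$, and put $y_{M+1}=0$. Multiply the hypothesis for $F=[j]$ by $y_j^r-y_{j+1}^r$ and sum over $j$. This gives
$$\alpha\sum_jy_j^t\le\sum_j\int_{\alpha(j-1)}^{\alpha j}y_j^r\,\psi+\kappa .$$
Now use $y_j^r\psi\le(ry_j^t+\psi^t)/t$ and rearrange. □

*Proof (of Theorem 2).* For large $m$, define a game $\Gamma_m$ as follows. The players are the $k$-subsets $I$ of $[m]$, and $\Sigma_I=I$. A term $(S,e)$ has positive weight if $|S|=t$ and any two members of $S$ intersect exactly in $\{e\}$. These terms have equal weights, which sum to 1.

*The integral optimum.* Fix a profile. Among the players that contain $e$, let $y_e$ be the fraction that choose $e$. For $F\subseteq[m]$ and a uniformly random player $I$,
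$$\frac km\sum_{e\in F}y_e=\Pr[s_I\in F]\le\Pr[I\cap F\ne\emptyset]\le1-\Big(1-\frac{|F|}m\Big)^k+\frac{k^2}m .$$
The last step compares $I$ with $k$ independent samples from $[m]$. Apply Lemma 4 with $\alpha=1/m$, $\kappa=k/m$ and $\psi(\xi)=\max\{1-\xi,0\}^{k-1}$. As $m\to\infty$, it gives
$$\frac1m\sum_ey_e^t\le\frac1{tk-r}+o(1).$$
With probability $1-o(1)$, $t$ independent random players containing $e$ are disjoint outside $e$. Hence $OPT\le1/(tk-r)+o(1)$.

*An SDP solution.* Take orthonormal vectors $u_0,b_1,\dots,b_m$. For $f\in I$, let
$$u_{I,f}=\frac{u_0}k+\frac1{\sqrt k}\Big(b_f-\frac1k\sum_{f'\in I}b_{f'}\Big).$$
The vectors of one player are orthogonal, and $|u_{I,f}|^2=\langle u_{I,f},u_0\rangle=1/k$. If $I\cap I'=\{e\}$, then
$$\langle u_{I,f},u_{I',f'}\rangle=\frac1{k^2}+\frac1k\Big(\mathbf 1[f=e]-\frac1k\Big)\Big(\mathbf 1[f'=e]-\frac1k\Big).$$
This equals $z=(k^2-k+1)/k^3$ if both $f$ and $f'$ are $e$. It equals $1/k^3$ if exactly one of them is $e$, and $(k+1)/k^3$ if neither is.

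Define $\mu_S$ as follows. With probability $z$, all players of $S$ choose $e$. For each $I\in S$, with probability $(k-1)/k^3$ only $I$ chooses $e$. With the remaining probability nobody chooses $e$; this probability is non-negative because $t\le k^2+1$. The players who do not choose $e$ pick one of their other facilities uniformly and independently. The pairwise marginals of $\mu_S$ are exactly the inner products above. So the SDP value is at least $z$, and $z(tk-r)$ is the product in the theorem.

*Hardness.* We must apply Raghavendra's theorem in a way that preserves the size of the strategy sets. Take as domain the set of all profiles of $\Gamma_m$. For every term $(\{I_1,\dots,I_t\},e)$ of positive weight, introduce a predicate on $t$ profiles $s^1,\dots,s^t$ that holds if $s^l_{I_l}=e$ for all $l$.

The game $\Gamma_m$ is an instance of this constraint satisfaction problem, with one variable for each player $I$. Only the $I$-th coordinate of that variable matters, so the optimum is unchanged. The SDP solution carries over: identify each $f\in I$ with a fixed profile whose $I$-th coordinate is $f$, and give all other values the zero vector.

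Conversely, every instance of this problem is a $k$-choice game with the same optimum. The game has a player $(X,I)$ with strategy set $I$ for every variable $X$ and every $I$, and each constraint becomes one term. The theorem follows by fixing $m$ large enough. □

The LP of [13] has value $1/k$ on $\Gamma_m$, attained by the uniform fractional assignment. Its integrality gap on $k$-choice games is thus at least $r+1-r/k$. For large $k$, the ratio of Theorem 1 cannot be proved against that LP.

## 4 Strategies with Several Facilities

Using an additional facility never decreases the welfare. We may therefore assume that every $\Sigma_i$ is closed under taking subsets. We access it through a membership oracle.

Call such a family $\Sigma$ *$p$-exchangeable* if for all $B,O\in\Sigma$ there are sets $Y_e\subseteq B\setminus O$, one for each $e\in O\setminus B$, with the following properties:

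- $|Y_e|\le p$ and $(B\setminus Y_e)\cup\{e\}\in\Sigma$ for every $e\in O\setminus B$;
- every facility lies in at most $p$ of the sets $Y_e$.

That the independent sets of a matroid are 1-exchangeable is a standard exchange property (see [17]). Taking unions of the sets $Y_e$ shows that an intersection of $p$ matroids is $p$-exchangeable. So is every subset-closed family of sets of size at most $p$, with $Y_e=B\setminus O$.

### 4.1 An $(r+1)p$-Approximate Expansion Algorithm

Let $s$ be a profile. For $f\in s_i$, let $c_{i,f}$ be the total weight of the satisfied terms $(S,f)$ with $i\in S$. The *price* of facility $e$ for player $i$ is $d_{i,e}=c_{i,e}$ if $e\in s_i$. Otherwise it is
$$d_{i,e}=\min\Big\{\sum_{f\in Y}c_{i,f}\ :\ Y\subseteq s_i,\ |Y|\le p,\ (s_i\setminus Y)\cup\{e\}\in\Sigma_i\Big\}, \tag{14}$$
where $\min\emptyset=\infty$. The *surplus* of a player set $Z$ on $e$ is
$$\sigma_e(Z)=\sum_{S\subseteq Z}w_{S,e}-\sum_{i\in Z}d_{i,e}.$$
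Let $W$ be the total weight of all terms; we may assume that $W\ge1$.

---

**Algorithm 2** EXPAND: an algorithm for $p$-exchangeable strategy sets.

1. Let $s_i=\emptyset$ for all $i$.
2. Repeat $\lfloor m\ln W\rfloor+1$ times:
   - 2.1. Compute the prices, and find $e\in E$ and $Z\subseteq N$ that maximize $\sigma_e(Z)$.
   - 2.2. For every $i\in Z$ with $e\notin s_i$, replace $s_i$ by $(s_i\setminus Y)\cup\{e\}$, where $Y$ attains the minimum in (14).
3. Output $s$.

---

**Theorem 3.** *For fixed $r$ and $p$, EXPAND is a deterministic polynomial time $(r+1)p$-approximation algorithm for games with $p$-exchangeable strategy sets. In particular, for $r=1$ it is a 2-approximation algorithm for games with matroid strategy sets.*

*Proof.* The prices are found by enumeration. For each $e$, discard the players whose price is infinite. Maximizing $\sigma_e$ is then a maximum weight closure problem: selecting a term earns its weight and requires paying for its players. This is solved by one minimum cut computation. So the algorithm runs in polynomial time, and the profile always remains feasible.

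We show that Step 2.2 increases the welfare by at least $\sigma_e(Z)$. Nobody leaves $e$, and afterwards all terms $(S,e)$ with $S\subseteq Z$ are satisfied. Those among them that were satisfied before have total weight at most $\sum_{i\in Z:\,e\in s_i}d_{i,e}$. A term $(S,f)$ ceases to be satisfied only if some $i\in S$ drops $f$, and then its weight is counted in $c_{i,f}$. So the lost terms have total weight at most $\sum_{i\in Z:\,e\notin s_i}d_{i,e}$. This proves the claim.

Let $s^*$ be an optimal profile, and let $Z_e$ be the set of users of $e$ in $s^*$. The exchange property for $B=s_i$ and $O=s_i^*$ gives
$$\sum_{e\in s_i^*}d_{i,e}\le\sum_{f\in s_i\cap s_i^*}c_{i,f}+p\sum_{f\in s_i\setminus s_i^*}c_{i,f}\le p\sum_{f\in s_i}c_{i,f}.$$
Every satisfied term is counted at most $t$ times in $\sum_{i,f}c_{i,f}$. Therefore
$$\sum_{e}\sigma_e(Z_e)\ge OPT-tp\,\Pi(s).$$

Denote the right-hand side by $\Delta$. As $\sigma_e(\emptyset)=0$, an iteration increases the welfare by at least $\max\{0,\Delta/m\}$. So $\Delta$ never increases, and while it is positive, each iteration reduces it to at most $(1-1/m)\Delta$. Initially $\Delta\le W$, so $\Delta<1$ at the end. Since $\Delta$ is an integer, $OPT\le tp\,\Pi(s)$. □

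### 4.2 A Matching Hardness Result

**Theorem 4.** *For all fixed $r,p\ge1$ and $\varepsilon>0$, it is NP-hard to approximate the optimal welfare within a factor $(r+1)p-\varepsilon$. This holds even if the strategies are listed explicitly, every strategy has at most $p$ facilities, and every user of a facility with $x$ users receives utility $x^r$ from it.*

*Proof.* These utilities fit the model: let $v_{iTe}$ be the number of $r$-tuples of players whose entries other than $i$ form exactly the set $T$.

We reduce from Label Cover. An instance consists of a biregular bipartite graph with sides $U$ and $V$, label sets $A$ and $B$, and a map $\pi_{uv}:A\to B$ for every edge $uv$. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. For every $\eta>0$ there are fixed $A$ and $B$ for which it is NP-hard to distinguish satisfiable instances from instances in which no labeling satisfies more than an $\eta$ fraction of the edges [10,21].

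*The game.* The facilities are the triples $(u,a,j)\in U\times A\times[p]$. There is a player $(v,\xi)$ for every $v\in V$ and every map $\xi$ from $B\times[p]$ to the neighbors of $v$. His strategies are the sets
$$\{(\xi(b,j),a_j,j):j\in J\},$$
where $b\in B$, $J\subseteq[p]$, and $\pi_{\xi(b,j),v}(a_j)=b$ for all $j\in J$. The game has polynomial size.

Facility $(u,a,j)$ is available to $(v,\xi)$ exactly if $v$ is adjacent to $u$ and $\xi(\pi_{uv}(a),j)=u$. By biregularity, every facility is available to exactly $n/|U|$ players. For a given profile, write the number of users of $e$ as $y_en/|U|$. Then $y_e\in[0,1]$ and $\sum_ey_e\le p|U|$. The welfare is a fixed multiple of
$$Q=\frac1{|U|}\sum_ey_e^t .$$

*Completeness.* Given a labeling that satisfies all edges, let $(v,\xi)$ choose $J=[p]$, the label of $v$ as $b$, and the label of $\xi(b,j)$ as $a_j$. If $a$ is the label of $u$, then $(u,a,j)$ is used by every player to whom it is available. Thus $Q=p$.

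*Soundness.* Suppose that no labeling satisfies more than an $\eta$ fraction of the edges. Fix a profile and a number $\theta\in(0,1)$. Call $e$ *heavy* if $y_e\ge\theta$. The other facilities contribute at most $p\theta$ to $Q$.

Let $\Lambda(u)$ be the set of labels $a$ such that $(u,a,j)$ is heavy for some $j$. The average size of $\Lambda(u)$ is at most $p/\theta$. For a uniformly random neighbor $u$ of $v$, define
$$\phi_v(b)=\Pr_u[b\in\pi_{uv}(\Lambda(u))].$$
Then $\mathbf E_v[\sum_b\phi_v(b)]\le p/\theta$.

Label every $v$ by a maximizer of $\phi_v$, and every $u$ by a random element of $\Lambda(u)$, or arbitrarily if this set is empty. For any $K>0$, at most a $p/(\theta K)$ fraction of the vertices $u$ have $|\Lambda(u)|>K$. The expected fraction of satisfied edges is therefore at least
$$\frac1K\Big(\mathbf E_v\big[\max_b\phi_v(b)\big]-\frac p{\theta K}\Big).$$
Taking $K=\eta^{-1/2}$ gives $\mathbf E_v[\max_b\phi_v(b)]\le(1+p/\theta)\sqrt\eta$. By $\min\{1,x\}\le\sqrt x$ and the Cauchy–Schwarz inequality,
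$$\kappa:=\mathbf E_v\Big[\min\Big\{1,\ p^2\sum_b\phi_v(b)^2\Big\}\Big]\le p\sqrt{\frac p\theta\Big(1+\frac p\theta\Big)}\;\eta^{1/4}. \tag{15}$$

Now take a uniformly random player $(v,\xi)$. Given $v$, the values $\xi(b,j)$ are independent. The player can use two heavy facilities only if there are $b$ and $j\ne j'$ such that $b\in\pi_{uv}(\Lambda(u))$ for both $u=\xi(b,j)$ and $u=\xi(b,j')$. This has probability at most $\kappa$.

Let $F$ be any set of heavy facilities. Let $\phi_v^F(b,j)\le\phi_v(b)$ be the fraction of neighbors $u$ of $v$ for which some $(u,a,j)\in F$ has $\pi_{uv}(a)=b$. Given $v$, the probability that no facility of $F$ is available to the player is
$$\prod_{b,j}\big(1-\phi^F_v(b,j)\big)\ge\exp\Big(-\sum_{b,j}\phi_v^F(b,j)\Big)-\min\Big\{1,\ p\sum_b\phi_v(b)^2\Big\}.$$
Here we used $0\le\exp(-x)-(1-x)\le x^2$ for each factor. We have $\mathbf E_v[\sum_{b,j}\phi^F_v(b,j)]\le|F|/|U|$. By Jensen's inequality, some facility of $F$ is available with probability at most $1-\exp(-|F|/|U|)+\kappa$.

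The player uses more than one facility of $F$ with probability at most $\kappa$, and he never uses more than $p$. So the expected number of facilities of $F$ that he uses satisfies
$$\frac1{|U|}\sum_{e\in F}y_e\le1-\exp\Big(-\frac{|F|}{|U|}\Big)+p\kappa .$$
Apply Lemma 4 to the heavy facilities, with $\alpha=1/|U|$ and $\psi(x)=\exp(-x)$. Adding the contribution of the other facilities, we get
$$Q\le\frac1t+tp\kappa+p\theta .$$
By (15), choosing first $\theta$ and then $\eta$ small makes this bound arbitrarily close to $1/t$. The ratio between the two cases is then arbitrarily close to $tp=(r+1)p$. □
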